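# On Truly Parallel Schedulers for Population Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard scheduler of a population protocol draws one pair of agents at a time. A *$k$-parallel* scheduler draws $k$ disjoint pairs at a time, uniformly and independently of the past. We determine how large $k$ can be before the final configuration of some protocol reveals the difference. Consider $n$ agents, $m\ge n$ interactions and $2\le k\le\varepsilon n$, for a small constant $\varepsilon$. The total variation distance between the two dependency DAGs tends to $0$ if $k=o(n/\sqrt m)$, and to $1$ if $k=\omega(n/\sqrt m)$. Below this threshold no protocol detects the parallelism, however many states it has. Above it, three states suffice when $m=o(n^2)$. More generally, if the $k$ interactions drawn together may contain dependency chains of up to $d$ interactions, for a fixed $d<k$, then the threshold is $k=n/m^{1/(2d)}$.

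## 1 Introduction

A population protocol [2] is executed by $n$ agents. In each step, a scheduler draws an ordered pair of distinct agents uniformly at random, and the two agents update their states by a common transition function. A *round* consists of $n$ interactions, and the number of rounds is traditionally called the parallel time.

Czumaj and Lingas [6] examined this name by means of the *dependency DAG*, which records the order of the interactions that share an agent. They showed that the DAG of a round has expected depth $\Theta(\log n/\log\log n)$. In the journal version [7], they showed that the depth is $O(m/n)$ for $m=\Omega(n\log n)$ interactions. At the end of [6], they propose *$k$-parallel interactions*, that is, groups of $k$ disjoint interactions performed at once, and raise the problem of drawing such groups quickly.

We ask whether a protocol would notice if its scheduler were replaced by one that draws independent, uniformly random $k$-parallel interactions. The depth bounds do not answer this, since the levels of the DAG are strongly dependent matchings. The birthday bound says that a single group of $k=o(\sqrt n)$ random interactions is likely to be disjoint, but its errors add up to $O(mk/n)$, which is useless even for one round. The exact simulator of Berenbrink et al. [4] uses collision-free runs of expected length $\Theta(\sqrt n)$, and avoids this loss by planting a collision after each run. Random matchings are also studied as a model in their own right (see, e.g., [3]). We know of no earlier bound beyond the direct coupling that compares the two schedulers for all protocols.

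We show that the collisions can be left out altogether, up to a threshold that we determine. We treat more generally *batches* of $k$ interactions whose DAG has depth at most a constant $d$. Such a batch takes $d$ parallel steps, and $d=1$ gives $k$-parallel interactions. For $m\ge n$ and $d<k\le\varepsilon n$, where $\varepsilon>0$ depends on $d$, put
$$\eta=m\,(k/n)^{2d}.$$
We prove that the total variation distance between the DAG produced by independent uniform batches and the standard DAG is at least $1-O(1/\eta)$ and at most $O(\sqrt\eta)$. The direct coupling gives only $O(m(k/n)^d)$, so the upper bound saves a factor of $\sqrt m$.

There are three further results for $k$-parallel interactions.

- If a protocol reaches a correct final configuration with high probability after $O(\log n)$ rounds, it still does so for $k$ up to a small constant times $\sqrt n$.
- To reproduce the DAG of $T\ge1$ rounds within distance $1/2$ by independent uniform matchings of prescribed sizes, $\Theta(\min\{nT,\sqrt n\,T^{3/2}\})$ matchings are necessary and sufficient.
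- For $m=o(n^2)$, the three-state rock–paper–scissors protocol already attains the threshold.

The proofs use several known tools: dependency DAGs viewed as Mazurkiewicz traces [9], the entropy method [5], path coupling [10], and the contraction of pairwise averaging [1]. The product of the three population sizes is a standard potential for rock–paper–scissors, used for instance in [8]. In a different setting, Stam [11] showed that discarding information can bring sampling with and without replacement closer than the birthday bound suggests.

## 2 A Lower Bound on the Distance between the Schedulers

Let $E$ be the set of ordered pairs of distinct agents, and let $[r]=\{1,\dots,r\}$. A *schedule* is a sequence $S\in E^m$, and its positions are called *slots*. The DAG $D(S)$ has a vertex for each interaction, and an edge from an earlier interaction to a later one whenever they share an agent. A vertex is labeled by its pair of agents, but not by its slot. We identify DAGs that are isomorphic as labeled graphs.

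Two schedules have the same DAG exactly when one can be turned into the other by exchanging consecutive disjoint interactions [9]. Hence, for a given initial configuration, the final configuration of any protocol depends only on $D(S)$. For randomized transitions, the same is true of its distribution.

A *chain* is a directed path in $D(S)$, and the *depth* is the largest number of interactions in a chain. A *component* is the set of slots of a weakly connected component of $D(S)$. A slot is *isolated* if it forms a component on its own. We write $S^K$ for $S$ with the slots in $K$ made *blank*, where a blank involves no agent, and $S^i$ for $S^{\{i\}}$.

A *$(k,d)$-batch* is a schedule of length $k$ and depth at most $d$. The *$(k,d)$-scheduler* concatenates $m/k$ independent, uniformly random $(k,d)$-batches. We assume that $k$ divides $m$ unless other batch sizes are specified. Let $P$ be the law of the DAG under the standard scheduler, and let $Q$ be its law under the batch scheduler.

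Throughout, $d$ is fixed, $n$ is sufficiently large, constants may depend on $d$, and $\beta=10^{-5}$.

**Remark 1.** If $m/n\to\infty$, the schedules themselves can be told apart with probability $1-o(1)$, already for $k=2$ and $d=1$.

*Proof.* Two uniform interactions share an agent with probability at least $2/n$. So a uniform schedule is a concatenation of $(2,1)$-batches with probability at most $(1-2/n)^{m/2}$. ∎

A protocol, however, does not see the slots. We will show that it needs order $n^2$ interactions to detect this scheduler. The following count is used for both the lower and the upper bound.

**Lemma 1.** Consider schedules of length $b\le3\beta n$. Let $K\subseteq[b]$ have size $\ell\ge1$, and fix the interactions outside $K$. The number of ways to fill $K$ so that it is a component is at most
$$\rho_\ell=4\ell^{\ell-2}(16/n)^{\ell-1}$$
times the number of ways to fill $K$ so that all its slots are isolated. Moreover,
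$$\binom b\ell\rho_\ell\le 11\,b\cdot500^{1-\ell}.\tag{1}$$

*Proof.* To make $K$ a component, choose a spanning tree on $K$, an interaction for its root, and for every other slot an interaction that shares an agent with its parent. There are at most $\ell^{\ell-2}n^2(4n)^{\ell-1}$ choices. There are at least $(n-2b)^{2\ell}\ge(n/2)^{2\ell}$ isolated fillings. This gives the ratio $\rho_\ell$.

Finally, $\binom b\ell\le(eb/\ell)^\ell$ gives $\binom b\ell\rho_\ell\le4eb(16eb/n)^{\ell-1}$, which implies (1). ∎

**Theorem 1.** For every $d\ge1$ there are $\varepsilon,C>0$ such that, for $d<k\le\varepsilon n$, the $(k,d)$-scheduler satisfies
$$d_{TV}(P,Q)\ge1-C/\eta .$$
This distance is attained by a test on the final configuration of a single protocol with unboundedly many states.

*Proof.* Give each agent $u$ a clock $x_u$, initially $0$. When $u$ and $v$ interact, both clocks are set to
$$h=1+\tfrac12(x_u+x_v).$$
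With a maximum in place of the average, $h$ would be the level of the interaction in the DAG. Let $W$ be the sum of $h$ over all interactions. It can be read from the final configuration if both participants add $h/2$ to a private account.

We show that the two schedulers give values of $\mathbb EW$ that differ by $\Omega(m(k/n)^d)$, and that $\operatorname{Var}W=O(m)$ under both. Chebyshev's inequality then proves the theorem.

*Step 1: one batch.* Each interaction increases the sum of the clocks by $2$. Hence the mean clock $\bar x$ at any given slot is deterministic. Write the clock vector at the start of a batch $B$ as $\bar x\mathbf 1+y$, where $y\perp\mathbf 1$.

The updates are affine. Thus the contribution of $B$ to $W$, and the next centered clock vector, are
$$k\bar x+\langle\alpha,y\rangle+w\qquad\text{and}\qquad y'=My+z-\tfrac{2k}{n}\mathbf 1,\tag{2}$$
where $\alpha,w,M,z$ depend only on $B$. Here $M$ is the product of the averaging matrices. The number $w$ and the vector $z$ are the contribution and the final clocks when $B$ is run from zero clocks.

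The vectors $\alpha$ and $z$ are nonnegative and vanish on unused agents. On the agents of a component $K$, their entries sum to $|K|$ and $2|K|$, respectively.

The law of $B$ is invariant under renaming the agents, so $\mathbb E\alpha$ is a multiple of $\mathbf 1$. The terms $\langle\alpha,y\rangle$ of successive batches are therefore martingale differences.

*Step 2: the means.* Run $B$ from zero clocks, and let $x$ be the clock vector just before slot $i$. Define
$$g_i(B)=\tfrac12(x_u+x_v)-\tfrac{2(i-1)}n,\qquad\text{where }B_i=(u,v).$$
Then $w=k+k(k-1)/n+\sum_ig_i(B)$. If all other slots are fixed, the sum of $g_i$ over all $B_i\in E$ is zero. In particular, $\mathbb Eg_i=0$ for $k$ unrestricted uniform interactions.

Let $\mathcal G$ be the set of $(k,d)$-batches. By Step 1, the mean of $W$ under the standard scheduler exceeds its mean under the batch scheduler by $(m/k)\mu$, where
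$$\mu=-\frac1{|\mathcal G|}\sum_i\sum_{B\in\mathcal G}g_i(B).$$

Let $\mathcal X$ be the set of pairs $(B,i)$ such that $B\in E^k$ has depth greater than $d$ and $B^i$ has depth at most $d$. The sum of $g_i$ over all $B$ for which $B^i$ has depth at most $d$ is zero. Therefore
$$\mu=\frac1{|\mathcal G|}\sum_{(B,i)\in\mathcal X}g_i(B).$$

For $(B,i)\in\mathcal X$, slot $i$ shares an agent with another slot. Reversing the order of the slots is an involution of $\mathcal X$. So in at least half of the pairs, slot $i$ shares an agent with an earlier slot. That agent has clock at least $1$, and hence $g_i\ge\frac12-2k/n$. In all cases $g_i\ge-2k/n$. For $k\le n/16$ we obtain $\mu\ge|\mathcal X|/(8|\mathcal G|)$.

To construct elements of $\mathcal X$, choose a set $J$ of $d+1$ slots. Fill the other slots with depth at most $d$, which can be done in at least $|\mathcal G|/n^{2d+2}$ ways. Fill $J$ with interactions that have a common initiator and distinct responders, all unused elsewhere. This can be done in at least $(n/2)^{d+2}$ ways. Take $i=\min J$.

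The set $J$ is the only component of depth greater than $d$, so no pair is counted twice. Thus
$$\mu\ge\binom k{d+1}2^{-d-5}n^{-d}=\Omega\big(k(k/n)^d\big).$$

*Step 3: the variance of $w$.* From now on we also allow $1\le k\le d$. The case $k=1$ is the standard scheduler.

Let $B$ be uniform in $\mathcal G$, and let $K_i$ be the component of slot $i$. Refilling any set of slots with isolated interactions keeps a batch in $\mathcal G$. By Lemma 1, a given set of $\ell$ slots is therefore a component with probability at most $\rho_\ell$. Using (1), we get $\Pr[|K_i|=\ell]\le11\ell\cdot500^{1-\ell}$. In particular,
$$\mathbb E|K_i|^4=O(1),\qquad\Pr[i\text{ is isolated}]\ge\tfrac12.\tag{3}$$

Consider the reversible Markov chain on $\mathcal G$ that picks a uniform slot and resamples it uniformly among the interactions that keep the batch in $\mathcal G$. Call two batches adjacent if they differ in one slot. This graph is connected, since any two batches can be changed slot by slot into a matching on agents used by neither.

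We use the following form of path coupling [10, Theorems 13.1 and 14.6]. If one step from any two adjacent states can be coupled so that the expected graph distance is at most $1-\gamma$, then the spectral gap is at least $\gamma$.

Let $B,B'$ differ only in slot $j$, and pick the same slot $i$ in both. If $i=j$, the two copies can be made equal. Otherwise, suppose that an interaction $e$ is allowed in slot $i$ of $B'$ but not of $B$. Then $e$ creates in $B$ a chain of $d+1$ interactions through both $i$ and $j$. So $e$ shares an agent with an interaction at undirected distance at most $d-1$ from $j$ in $D(B)$.

Each agent occurs at most $d$ times in $B$. Hence there are at most $(2d)^d$ such interactions, and at most $4n(2d)^d$ such $e$. The same holds with $B$ and $B'$ exchanged. Both allowed sets have at least $n^2/2$ elements, so the two new interactions can be made equal except with probability $p=16(2d)^d/n$.

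If they differ, the new batches are at distance at most $3$: put an isolated interaction in slot $i$, change slot $j$, and change slot $i$ again. The expected distance is thus at most $1-1/k+2p$, which is at most $1-1/(2k)$ when $\varepsilon$ is small.

The resulting bound on the spectral gap gives
$$\operatorname{Var}w\le2\sum_i\mathbb E\operatorname{Var}(w\mid B^i)\le2\sum_i\mathbb E\big(w(B)-w(B^i)\big)^2 .$$
The function $w$ is additive over components, and $K_i$ contributes between $0$ and $|K_i|^2$ to each of $w(B)$ and $w(B^i)$. By (3), $\operatorname{Var}w=O(k)$.

*Step 4: the variance of $W$.* By Step 1 and (3), both $\mathbb E\|\alpha\|^2$ and $\mathbb E\|z\|^2$ are $O(k)$. Fix $y\perp\mathbf 1$. Symmetry and $\alpha\ge0$ give
$$\mathbb E\langle\alpha,y\rangle^2=(\mathbb E\alpha_1^2-\mathbb E\alpha_1\alpha_2)\|y\|^2\le\frac{\mathbb E\|\alpha\|^2}{n}\|y\|^2.\tag{4}$$

Averaging never increases the norm, and an isolated interaction $(u,v)$ decreases the squared norm by $(y_u-y_v)^2/2$. For a uniform pair, this decrease has mean $\|y\|^2/(n-1)$. The cross term in $\mathbb E\|y'\|^2$ vanishes, because $\mathbb E[M^{\mathsf T}(z-\frac{2k}n\mathbf 1)]$ is a multiple of $\mathbf 1$. By (3),
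$$\mathbb E\|y'\|^2\le\Big(1-\frac k{2n}\Big)\|y\|^2+\mathbb E\|z\|^2.\tag{5}$$

By induction, $\mathbb E\|y\|^2=O(n)$ at the start of every batch. So each martingale difference in (2) has variance $O(k)$. The terms $w$ are independent and also have variance $O(k)$. Summing over the $m/k$ batches gives $\operatorname{Var}W=O(m)$. ∎

## 3 An Upper Bound on the Distance between the Schedulers

Theorem 1 uses a single linear statistic of the DAG. An observer who knows the whole DAG might be expected to recover much more about the slots, and so to approach the test in Remark 1. We now show that no test improves on the order of the threshold.

**Theorem 2.** For every $d\ge1$ there is $C>0$ with the following property. Let $Q$ be the law of the DAG of a concatenation of independent uniform batches of depth at most $d$. Suppose that their sizes are prescribed, are at most $k\le\beta n$, and sum to $m\ge n$. Then, for every $\lambda\ge1$,
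$$\sum_\tau P(\tau)\left(\frac{Q(\tau)}{P(\tau)}\right)^{\lambda}\le\exp\big(C\lambda(\lambda-1)\eta\big).\tag{6}$$
In particular, $d_{TV}(P,Q)\le\sqrt{C\eta/2}$.

*Proof.* Group consecutive batches into *blocks* of lengths between $\beta n$ and $3\beta n$. To do so, close a block as soon as its length reaches $\beta n$, and attach any remainder to the last block.

The blocks are independent under both schedulers, and their DAGs determine the whole DAG. The left side of (6) is multiplicative over independent pairs of laws. By Jensen's inequality, it does not increase when a function is applied to the outcome. It is therefore enough to prove (6) for one block of length $b$, with $b(k/b)^{2d}$ in place of $\eta$.

Fix such a block and its division into batches. Below, $S$ is uniform in $E^b$.

*Step 1: the likelihood ratio.* Consider a schedule of length $b$, possibly with blanks. A permutation $\pi$ of $[b]$ moves the content of slot $i$ to slot $\pi(i)$. Call $\pi$ *admissible* if it preserves the order of every two interactions that share an agent. Call it *good* if, in addition, every batch of the rearranged schedule has depth at most $d$. Let $F$ be the fraction of admissible permutations that are good.

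The admissible permutations of $S$ correspond bijectively to the schedules with the same DAG. The batch scheduler is uniform on the schedules whose batches all have depth at most $d$. Hence
$$\frac{Q(D(S))}{P(D(S))}=\frac{F(S)}{\mathbb EF}.\tag{7}$$

*Step 2: the influence of one slot.* Let $K$ be the component of slot $i$ in $S$, and let $\ell=|K|$. Let $u_K$ be the number of isolated slots of $S^K$, including the $\ell$ blanks, and put $\xi=\ell^{d+1}(k/u_K)^d$. We claim that
$$(1-\xi)F(S^K)\le F(S')\le F(S^K)\quad\text{for }S'\in\{S,S^i\},\tag{8}$$
and that
$$F(S)\le\ell!\,F(S^i).\tag{9}$$

An admissible permutation of $S'$ consists of an order-respecting placement of the slots outside $K$, together with an admissible ordering of $K$ in the remaining positions. The number of these orderings does not depend on the placement. So, for a uniform admissible permutation, the placement has the same law for $S$, $S^i$ and $S^K$.

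Let $G$ be the event that the placement puts no chain of $d+1$ interactions inside a batch. Then $\Pr[G]=F(S^K)$, and a good permutation must satisfy $G$. This proves the upper bound in (8).

If $G$ holds and the permutation is not good, then some batch contains $d+1$ elements of $\pi(K)$. Condition on the positions of the non-isolated slots of $S^K$. These determine $G$, and $\pi(K)$ is then a uniform $\ell$-subset of the other $u_K$ positions. If $k\le u_K$, the probability that $d+1$ of its elements share a batch is at most $\binom\ell{d+1}(k/u_K)^d\le\xi$. If $k>u_K$, then $\xi>1$ and there is nothing to prove. This establishes (8).

For (9), every good permutation of $S$ is good for $S^i$. Also, $S^i$ has at most $\ell!$ times as many admissible permutations as $S$.

*Step 3: entropy.* Write $\operatorname{Ent}f=\mathbb E[f\ln f]-\mathbb Ef\ln\mathbb Ef$, and let $\psi(f,a)=f\ln(f/a)-f+a$, with $\psi(0,a)=a$. We use the subadditivity of entropy together with its variational formula [5, Chapter 4]. If $f\ge0$ is a function of independent variables, and $a_i\ge0$ does not depend on the $i$-th variable and is positive wherever $f$ is, then
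$$\operatorname{Ent}f\le\sum_i\mathbb E\,\psi(f,a_i).$$

Take $f=F(S)^\lambda$ and $a_i=F(S^i)^\lambda$. The positivity condition follows from (9). There are two cases.

- If $f\le a_i$, then (8) gives $f\ge(1-\lambda\xi)a_i$. Using $\ln t\le t-1$, we get $\psi(f,a_i)\le a_i(1-f/a_i)^2\le\lambda^2\xi^2F(S^K)^\lambda$. The case $a_i=0$ is trivial.
- If $f>a_i$, put $t=\ln(f/a_i)$. Then $\psi(f,a_i)=f(t-1+e^{-t})\le ft^2/2$. For $\xi\le\frac12$, (8) gives $t\le2\lambda\xi$. For $\xi>\frac12$, (9) gives $t\le\lambda\ell^2\le2\lambda\xi\ell^2$.

In both cases, $\psi(f,a_i)\le2\lambda^2\ell^4\xi^2F(S^K)^\lambda$. Summing over the slots of each component, we obtain
$$\operatorname{Ent}F^\lambda\le2\lambda^2k^{2d}\sum_{\emptyset\ne K\subseteq[b]}|K|^{2d+7}\,\mathbb E\Big[\mathbf 1_{\{K\text{ is a component}\}}\,u_K^{-2d}F(S^K)^\lambda\Big].\tag{10}$$

*Step 4: components under the tilted law.* If all slots of $K$ are isolated, then $F(S)=F(S^K)$. So Lemma 1 shows that, for every $g\ge0$ that depends only on $S^K$,
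$$\mathbb E\big[\mathbf 1_{\{K\text{ is a component}\}}\,g\,F(S^K)^\lambda\big]\le\rho_{|K|}\,\mathbb E\big[\mathbf 1_{\{\text{all slots of }K\text{ are isolated}\}}\,g\,F(S)^\lambda\big].\tag{11}$$

Let $\Pr_\lambda$ and $\mathbb E_\lambda$ refer to the law on $E^b$ proportional to $F^\lambda$. Let $K_1,\dots,K_r$ be disjoint sets of slots. Apply (11) to $K_1$, with $g$ the indicator that $K_2,\dots,K_r$ are components of $S^{K_1}$. Together with the upper bound in (8) and induction on $r$, this gives
$$\Pr\nolimits_\lambda[K_1,\dots,K_r\text{ are components}]\le\prod_j\rho_{|K_j|}.$$

Let $U$ be the number of isolated slots of $S$. Summing over the possible families of components of size at least two, and using (1), we get
$$\mathbb E_\lambda2^{\,b-U}\le\prod_{|K|\ge2}\big(1+2^{|K|}\rho_{|K|}\big)\le\exp\Big(11b\sum_{\ell\ge2}2^\ell\,500^{1-\ell}\Big)\le e^{b/10}.$$
Hence $\Pr_\lambda[U\le b/2]\le e^{-b/5}$. It follows that $\mathbb E_\lambda\max(U,1)^{-2d}=O(b^{-2d})$, uniformly in $\lambda$.

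Now apply (11) to (10) with $g=u_K^{-2d}$. When all slots of $K$ are isolated, $u_K=U\ge1$. By (1),
$$\frac{\operatorname{Ent}F^\lambda}{\mathbb EF^\lambda}\le2\lambda^2k^{2d}\cdot O(b^{-2d})\cdot11b\sum_{\ell\ge1}\ell^{2d+7}500^{1-\ell}\le\lambda^2\kappa,$$
where $\kappa=O\big(b(k/b)^{2d}\big)$ does not depend on $\lambda$.

*Step 5: integration.* We finish with Herbst's argument. The function $H(\lambda)=\lambda^{-1}\ln\mathbb EF^\lambda$ satisfies
$$H'(\lambda)=\frac{\operatorname{Ent}F^\lambda}{\lambda^2\,\mathbb EF^\lambda}\le\kappa .$$
Integrating from $1$ to $\lambda$ gives $\ln\mathbb E(F/\mathbb EF)^\lambda\le\kappa\lambda(\lambda-1)$. By (7), this is the required bound for one block, and (6) follows.

Take logarithms in (6), divide by $\lambda-1$ and let $\lambda\downarrow1$. This bounds the relative entropy of $Q$ with respect to $P$ by $C\eta$. Pinsker's inequality gives the last assertion. ∎

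Since $\eta$ is the same in Theorems 1 and 2, the threshold is $k=n/m^{1/(2d)}$. The higher moments in (6) also allow us to transfer small failure probabilities.

**Corollary 1.** Under the assumptions of Theorem 2, fix any protocol and initial configuration. The laws of the final configuration under the two schedulers are at distance $O(\sqrt\eta)$. A set of final configurations that has probability $q$ under the standard scheduler has probability at most $e^{C\eta}\sqrt q$ under the batch scheduler.

In particular, for all $a,c>0$ there is $\delta>0$ such that, if $n\le m\le an\ln n$ and $k\le\delta n^{1-1/(2d)}$, then a failure probability of $n^{-c}$ becomes at most $n^{-c/4}$.

*Proof.* The law of the final configuration is determined by the DAG, which gives the first claim. For the second, let $\varphi(\tau)\in[0,1]$ be the probability of the set given the DAG $\tau$. By Cauchy–Schwarz and (6) with $\lambda=2$,
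$$\mathbb E_Q\varphi\le e^{C\eta}(\mathbb E_P\varphi^2)^{1/2}\le e^{C\eta}\sqrt q .$$
For the last claim, $\eta\le a\delta^{2d}\ln n$. ∎

For $d=1$, varying the sizes of the matchings does not help.

**Corollary 2.** Let $m\ge n$. Let $s$ be the least number of independent uniform matchings, of prescribed sizes summing to $m$, whose DAG is within distance $1/2$ of $P$. Then
$$s=\Theta\big(\min\{m,\;m^{3/2}/n\}\big).$$

*Proof.* For the upper bound, use matchings of size $k=\max\{1,\lfloor cn/\sqrt m\rfloor\}$, with a possibly smaller last one, where $c$ is a small constant. If $k=1$, then $Q=P$. Otherwise Theorem 2 applies.

For the lower bound, let the sizes be $k_1,\dots,k_s\le n/2$, and use the statistic $W$ from Theorem 1. In a matching of size $k_j$, every slot is isolated, $w=k_j$, $\|\alpha\|^2=k_j/2$ and $\|z\|^2=2k_j$. The argument for (5) now gives
$$\mathbb E\|y'\|^2\le(1-k_j/n)\|y\|^2+2k_j .$$
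So $\mathbb E\|y\|^2\le2n$ throughout, and (4) yields $\operatorname{Var}W\le m$. This also covers the standard scheduler, where all sizes are $1$.

The two means differ by
$$\Delta=\sum_j\frac{k_j(k_j-1)}n\ge\frac{m^2/s-m}n .$$
By Chebyshev's inequality, the distance is at least $1-8m/\Delta^2$ whenever $\Delta>0$. A distance of at most $1/2$ therefore forces $\Delta\le4\sqrt m$, that is, $s\ge m/(1+4n/\sqrt m)$. ∎

## 4 A Lower Bound for a Protocol with Three States

The protocol in Theorem 1 has unbounded memory, so one could hope that finite-state protocols tolerate larger matchings. For $m=o(n^2)$, this is not the case.

The *rock–paper–scissors* protocol [8] has states $1,2,3$ and transitions
$$(1,2)\to(1,1),\qquad(2,3)\to(2,2),\qquad(3,1)\to(3,3).$$
All other interactions change nothing. Let $(a,b,c)$ be the numbers of agents in the three states.

**Theorem 3.** There are $\varepsilon,C>0$ with the following property. Let $4$ divide $n$, let $2\le k\le\varepsilon n$, and start rock–paper–scissors from $(n/2,n/4,n/4)$. After $m$ interactions, the laws of $(a,b,c)$ under the standard scheduler and the $(k,1)$-scheduler are at distance at least
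$$1-C\left(\frac{n^2}{mk^2}+\frac m{n^2}\right).$$

*Proof.* We may assume $m\le n^2$. Let $Y=abc/n^3$, so that initially $Y=1/32$. We first compute the drift of $Y$ over a matching of any size $1\le k\le\varepsilon n$.

Each interaction adds to $(a,b,c)$ either zero or one of the moves $(1,-1,0)$, $(0,1,-1)$ and $(-1,0,1)$. Let $\nabla_1,\nabla_2,\nabla_3$ be the corresponding forward differences. The new value of $abc$ is the sum, over all subsets of the $k$ interactions, of the associated mixed differences of $abc$. Differences of order greater than three vanish. Write $(n)_r=n(n-1)\cdots(n-r+1)$.

The first move has probability $ab/(n)_2$, and $\nabla_1(abc)=c(b-a-1)$. Summing cyclically, a single interaction contributes $-3abc/(n)_2$ in expectation.

For two interactions, we have $\nabla_1^2(abc)=-2c$ and $\nabla_1\nabla_2(abc)=a-b+c$. The respective probabilities are $a(a-1)b(b-1)/(n)_4$ and, counting both orders, $2ab(b-1)c/(n)_4$. The expected contribution of a pair is therefore
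$$\frac{2abc}{(n)_4}\sum_{\rm cyc}(b-1)(c-b+1)=\frac{2abc}{(n)_4}(n-3-V),$$
where $V=a^2+b^2+c^2-ab-bc-ca$.

A third difference is bounded by a constant, and it vanishes if the three moves are equal. Three moves that are not all equal involve agents in all three states, so they have probability $O(abc/n^3)$. Altogether, the next value $Y'$ satisfies
$$\mathbb E[Y'\mid a,b,c]=Y\left(1-\frac{3k}{(n)_2}-\frac{k(k-1)(V-n+3)}{(n)_4}+O\Big(\frac{k(k-1)(k-2)}{n^3}\Big)\right).\tag{12}$$

On the simplex of proportions, $V/n^2$ vanishes only at the center, where $Y=1/27$. By compactness, $V=\Omega(n^2)$ whenever $Y\le1/30$. So, for small $\varepsilon$, there is $c_0>0$ such that
$$\mathbb E[Y'\mid a,b,c]\le(1-c_0k^2/n^2)\,Y\qquad\text{if }k\ge2\text{ and }Y\le1/30.\tag{13}$$

Next we bound the fluctuations. Two interactions of a uniform matching are within total variation distance $O(1/n)$ of two independent interactions. Each new count thus has conditional variance $O(k+k^2/n)=O(k)$. Since $Y$ is $(1/n)$-Lipschitz in the counts with respect to the $\ell_1$ norm, $Y'$ has conditional variance $O(k/n^2)$.

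Write the value after $j$ matchings as $Y_j=1/32+Z_j+A_j$, where $Z$ is a martingale starting at $0$ and $A_j$ is the sum of the conditional drifts. Under either scheduler, the final value of $Z$ has second moment $O(m/n^2)$. With $k$ as in the theorem, put
$$\zeta=\min\left\{\frac{c_0km}{192n^2},\ \frac1{500}\right\}.$$

Under the standard scheduler, (12) gives $|A_m|\le m/n^2$. Hence $\mathbb E(Y_m-1/32)^2=O(m/n^2)$, and the final value is at most $1/32-2\zeta$ with probability $O(m/(n^2\zeta^2))$.

Under the $(k,1)$-scheduler, Doob's inequality shows that $\max_j|Z_j|\le\zeta$ except with probability $O(m/(n^2\zeta^2))$. On this event, induction using (13) shows that $A_j$ is nonincreasing and that $Y_j\le1/32+\zeta<1/30$ for all $j$. There are two cases.

- If $Y_j\ge1/64$ throughout, then (13) gives $A_{m/k}\le-c_0km/(64n^2)\le-3\zeta$.
- If $Y_j<1/64$ for some $j$, then $A_{m/k}\le A_j\le-1/64+\zeta\le-3\zeta$.

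In both cases, the final value of $Y$ is at most $1/32-2\zeta$. This event therefore distinguishes the two schedulers, with total error
$$O\Big(\frac m{n^2\zeta^2}\Big)=O\Big(\frac{n^2}{mk^2}+\frac m{n^2}\Big).\qquad∎$$

## 5 Final Remarks

Theorem 2 also allows an observer to inspect intermediate configurations. If each round ends at a batch boundary, we can apply (6) to each round separately and multiply. The same bound then holds jointly for the configurations at the ends of all rounds.

Corollary 2 concerns matchings that are drawn independently. It does not limit simulation in general. For $T=\Omega(\log n)$ rounds, the levels of the DAG give $O(T)$ dependent matchings with high probability [7]. When also $T\le n$, independent uniform matchings need $\Theta(\sqrt n\,T^{3/2})$ steps, so independence costs a factor of order at least $\sqrt{nT}$.

Two questions remain for $d\ge2$. We do not know whether a protocol with constantly many states attains the threshold of Theorem 1. We also do not know whether independent batches of depth $d$, drawn from a suitable non-uniform distribution, can exceed that threshold.
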